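# A Necessary and Sufficient Dimension Condition for the Invariant Trace Test of Two Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Our starting point is the test of Koo, Cho and Lim (2019), which compares two covariance matrices through the sum of the eigenvalues of the Beta matrix. For high-dimensional non-normal data, its asymptotic normality is known when $n_1,n_2,p$ are proportional and $p/(n_1+n_2)$ stays away from one. Under the same four moments, we prove that normality holds if and only if
$$\min(n_1,n_2)\cdot\min(p,\;n_1+n_2-2-p)\to\infty .$$
The only proviso is that $p\to\infty$ for $\pm1$-valued data. The dimension may thus be as large as $n_1+n_2-3$, and the samples may be arbitrarily unbalanced. We also find the power against scale alternatives throughout this range and compare it with published simulations.

## 1 Introduction

Let $\mathbf z_i^{(l)}$, $i=1,\dots,n_l$, $l=1,2$, be independent samples from two $p$-variate populations with means $\boldsymbol\mu_l$ and positive definite covariance matrices $\Sigma_l$. We consider the problem
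$$\mathcal H_0:\Sigma_1=\Sigma_2\quad\text{versus}\quad\mathcal H_1:\Sigma_1\ne\Sigma_2 .$$

As an alternative to the modified likelihood ratio tests of Zhang, Hu and Bai (2019), Koo, Cho and Lim (2019) use the trace of the Beta matrix, also known as Pillai's trace. Their proof of its normality requires that $p/n_1$ and $p/n_2$ have positive limits different from one, and that $\lim p/(n_1+n_2)<1$. The most general result we know of is Theorem 1 of Zhang, Hu and Bai (2020), which allows $p/n_l\to1$ but keeps the other restrictions. Both rest on the central limit theorem (CLT) of Bai, Hu, Pan and Zhou (2015). For normal data the eigenvalues form a Jacobi ensemble, for which some further regimes are known (Dumitriu and Paquette, 2012; Jiang, 2013).

Section 2 replaces all these restrictions by one condition that is necessary and sufficient. Section 3 compares the resulting power formula with reported simulations, and Section 4 gives closing remarks.

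## 2 The trace statistic in arbitrary dimension

The model is $\mathbf z_i^{(l)}=\Sigma_l^{1/2}\mathbf x_i^{(l)}+\boldsymbol\mu_l$, where the coordinates $x_{ij}^{(l)}$ are independent and have a fixed law for each $l$. Let $n_l\ge2$ and
$$W_l=\sum_i(\mathbf z_i^{(l)}-\bar{\mathbf z}^{(l)})(\mathbf z_i^{(l)}-\bar{\mathbf z}^{(l)})^\top,\qquad \mathbf B_n=W_1(W_1+W_2)^{-1}.$$
We write
$$N_l=n_l-1,\quad N=N_1+N_2,\quad \theta_l=N_l/N,\quad m=N-p,\quad \kappa=\theta_1\theta_2\,pm .$$
If the means are known, one may center at them and put $N_l=n_l$. All statements and proofs cover both versions.

Throughout, $N\to\infty$ and $1\le p<N$. This is the whole range in which the trace is informative: for $p>N$ the matrix $W_1+W_2$ is singular, and for $p=N$ the trace equals $N_1$. Note that
$$\tfrac14\min(N_1,N_2)\min(p,m)\le\kappa\le\min(N_1,N_2)\min(p,m).\tag{1}$$

The earlier proofs need the smallest eigenvalue of the standardized pooled covariance matrix to stay away from zero, which fails when $p/N\to1$. To avoid this, we express the trace through a projection and add the $p$ variables one at a time. This is Girko's method of perpendiculars, familiar from log-determinants (Nguyen and Vu, 2014; Bao, Pan and Zhou, 2015). The new step is to follow a compressed contrast matrix along the process, with estimates that remain valid down to bounded rank. For bounded $m$, the last few variables are replaced by normal ones, an idea of Tao and Vu (2010).

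With $\Delta_l={\rm E}(x_{11}^{(l)})^4-3$ and $\delta_l=\Delta_lN_l/n_l$, define
$$\rho=2+\frac mN(\theta_2\delta_1+\theta_1\delta_2),\qquad \mu_n=\frac{(\delta_2-\delta_1)\kappa}{N^2},\qquad \sigma_n^2=\frac{\rho\kappa}{N^2},$$
$$\mathcal K=\frac{\operatorname{tr}\mathbf B_n-p\theta_1-\mu_n}{\sigma_n}.$$
Since $\delta_l\ge-2$, we have $\rho\ge2p/N>0$. We set $\mathcal K=0$ if $W_1+W_2$ is singular.

**Theorem 1.** *Assume $\mathcal H_0$ and*

*(i) ${\rm E}x_{11}^{(l)}=0$, ${\rm E}(x_{11}^{(l)})^2=1$ and ${\rm E}(x_{11}^{(l)})^4<\infty$ for $l=1,2$;*

*(ii) if one of the two laws is uniform on $\{-1,1\}$, then $p\to\infty$.*

*Then*
$$\mathcal K\overset d\longrightarrow N(0,1)\quad\textit{if and only if}\quad\kappa\to\infty .$$
*In that case $W_1+W_2$ is invertible with probability tending to one.*

All proofs are in the Appendix. By (1), the CLT holds for every choice of $p<N$ once $n_1,n_2\to\infty$. It holds even for $n_1=2$ once $p,m\to\infty$. Condition (ii) cannot be omitted: for $p=1$, known means and $\pm1$ data, the trace is constant.

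To recover the theorem of Koo, Cho and Lim (2019), take $N_l=n_l$ and $y_l=p/n_l$. Then
$$\frac{\kappa}{N^2}=\frac{(y_1+y_2-y_1y_2)y_1^2y_2^2}{(y_1+y_2)^4},$$
and $\mu_n,\sigma_n^2$ are their constants. They discard the unit eigenvalues. When $W_2$ has maximal rank, this subtracts $(p-N_2)_+$ from both the trace and its centering.

If $p/N\to1$, then $\rho\to2$ and $\mu_n/\sigma_n\to0$. In this regime, therefore, the test needs no knowledge of the fourth moments. The next result shows that it still has power there.

**Theorem 2.** *Assume (i), (ii) and $\kappa\to\infty$, and let ${\rm P}_\tau$ denote probability when $\Sigma_1=e^\tau\Sigma_2$. For every real $x$,*
$$\sup_{\tau\in\mathbb R}\Big|{\rm P}_\tau(\mathcal K\le x)-\Phi\big(x-\tau\sqrt{\kappa/\rho}\big)\Big|\to0 .$$

For fixed $m$ we can describe the entire spectrum. Let ${\rm GOE}_m$ be the symmetric $m\times m$ matrix with independent centered normal entries, of variance $2$ on the diagonal and $1$ above it.

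**Theorem 3.** *Assume $\mathcal H_0$ and (i). Let $m$ be fixed and $n_1,n_2\to\infty$. With probability tending to one, $\mathbf B_n$ has exactly $m$ eigenvalues $\lambda_1\le\dots\le\lambda_m$ in $(0,1)$. The vector $\sqrt{N/(\theta_1\theta_2)}\,(\lambda_k-\theta_2)_{k\le m}$ converges in law to the ordered eigenvalues of ${\rm GOE}_m$.*

The fourth moments can also be estimated. Following the idea of the estimators of Zhang, Hu and Bai (2019), let
$$H_i^{(l)}=(\mathbf z_i^{(l)}-\bar{\mathbf z}^{(l)})^\top(W_1+W_2)^{-1}(\mathbf z_i^{(l)}-\bar{\mathbf z}^{(l)}),\qquad 
\hat\rho_l=\frac{N^3}{pm\,n_l}\sum_i\Big(H_i^{(l)}-\frac{pN_l}{Nn_l}\Big)^2 .$$
Fix any finite $\Lambda\ge\max(\Delta_1,\Delta_2)$, and let $\hat\Delta_l$ be the point of $[-2,\Lambda]$ nearest to $(N/m)(\hat\rho_l-2)$.

**Theorem 4.** *Assume $\mathcal H_0$, (i), (ii), $n_1,n_2\to\infty$ and $\liminf\rho>0$. Then $\mathcal K$ remains asymptotically standard normal when $\Delta_l$ is replaced by $\hat\Delta_l$.*

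## 3 Numerical study

Koo, Cho and Lim (2019, Tables 1 and 2) simulate $\Sigma_1=(1+a/n_1)\Sigma_2$ for normal data ($\Delta_l=0$) and uniform data ($\Delta_l=-1.2$), with 1000 replications. For the two-sided 5% test, Theorem 2 gives the asymptotic power
$$\Phi(\zeta-1.96)+\Phi(-\zeta-1.96),\qquad \zeta=\sqrt{\kappa/\rho}\,\log(1+a/n_1).$$
The table lists this value for their four largest designs, with their rejection frequencies in parentheses. No new simulation was run.

| $(n_1,n_2,p)$ | Law | $a=3$ | $a=7$ | $a=10$ |
|---|---|---|---|---|
| (360, 320, 400) | normal | 0.164 (0.188) | 0.620 (0.601) | 0.897 (0.891) |
| | uniform | 0.203 (0.212) | 0.742 (0.754) | 0.960 (0.964) |
| (288, 400, 360) | normal | 0.236 (0.251) | 0.819 (0.827) | 0.983 (0.982) |
| | uniform | 0.310 (0.310) | 0.924 (0.922) | 0.998 (0.999) |
| (400, 288, 360) | normal | 0.145 (0.145) | 0.545 (0.576) | 0.839 (0.822) |
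| | uniform | 0.184 (0.199) | 0.688 (0.689) | 0.937 (0.926) |
| (400, 400, 360) | normal | 0.182 (0.195) | 0.683 (0.694) | 0.934 (0.931) |
| | uniform | 0.249 (0.252) | 0.844 (0.836) | 0.988 (0.994) |

The largest gap is $0.031$, about two Monte Carlo standard errors. The formula also explains the higher power for uniform data, since negative $\Delta_l$ lowers $\rho$.

## 4 Conclusion

Under four moments, the single number $\kappa$ decides whether the trace test is asymptotically normal, and $\sqrt{\rho/\kappa}$ is the size of the scale changes it detects. We have not obtained a rate of convergence or the power against general alternatives, and Theorem 4 uses a known upper bound on the kurtosis.

Lemmas 8 and 9 below hold for general contrast matrices. For example, let $u$ be the unit normal to $n-1$ random vectors in $\mathbb R^n$ with IID standardized entries having four moments. Then $\sqrt n\,u^\top Au\overset d\to N(0,2)$ whenever $A$ is symmetric, $\operatorname{tr}A=0$, $\operatorname{tr}A^2=n$ and $\operatorname{tr}A^4=o(n^2)$. Related results for contrasts of low rank are due to Nguyen and Vu (2018), on coordinates and linear forms of $u$, and to Li, Pan and Zhou (2026), on Hotelling's $T^2$.

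## Appendix: Proof of Theorems 1–4

Besides Burkholder's inequality and the classical limit theorems, we use two results.

* **Geometric Brascamp–Lieb inequality** (Ball, 1989), in Gaussian form. Let $u_i$ be unit vectors and $c_i>0$ with $\sum c_iu_iu_i^\top=I$. If $g$ is a standard normal vector and $Z\sim N(0,1)$, then ${\rm E}\prod f_i(u_i^\top g)^{c_i}\le\prod({\rm E}f_i(Z))^{c_i}$ for measurable $f_i\ge0$. Its use for small ball probabilities follows Rudelson and Vershynin (2015).
* **Martingale CLT** (Billingsley, 1995, Theorem 35.12). If a martingale difference array satisfies Lindeberg's condition and the sum of its conditional variances tends to one in probability, then its row sums tend in law to $N(0,1)$.

Constants $C,c>0$ depend only on the two laws. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_k=({\rm E}|u|^k)^{1/k}$. All projections are orthogonal.

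Let $n=n_1+n_2$, and let $X$ be the $p\times n$ matrix with columns $\mathbf x_i^{(l)}$. Its rows are independent copies of a vector $r\in\mathbb R^n$ with independent coordinates. Put $\Delta(i)={\rm E}r_i^4-3$. For symmetric $M$, let $\xi(M)=r^\top Mr-\operatorname{tr}M$. Expanding the products gives
$${\rm E}\,\xi(M)\xi(M')=2\operatorname{tr}(MM')+\sum_i\Delta(i)M_{ii}M'_{ii}.\tag{2}$$
In particular,
$$v(M):={\rm E}\,\xi(M)^2=2\sum_{i\ne k}M_{ik}^2+\sum_i(2+\Delta(i))M_{ii}^2\le C\|M\|_F^2 .$$

**Lemma 5.** *(a) The variables $\xi(M)^2/v(M)$, over all $n_1,n_2,M$, are uniformly integrable (with $0/0=0$).*

*(b) There is $c\in(0,1)$ such that ${\rm P}(|Qr|^2<cd)\le e^{-cd/2}$ for every projection $Q$ of rank $d$.*

*Proof.* (a) Let $v(M)=1$. Two applications of Burkholder's inequality give
$$\Big\|\sum_{i\ne k}M_{ik}r_ir_k\Big\|_4^2\le C\sum_{i\ne k}M_{ik}^2\le C.$$
In the diagonal part $\sum M_{ii}(r_i^2-1)$, the terms with $\Delta(i)=-2$ vanish, and the other coefficients have sum of squares at most $C$. Given $\epsilon>0$, split $r_i^2-1$ into a centered bounded variable and a centered variable of variance at most $\epsilon$. The first resulting sum has fourth moment at most $C_\epsilon$, and the second has second moment at most $C\epsilon$. This proves (a).

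(b) There is $t_0>0$ such that the characteristic function $\varphi_i$ of $r_i$ satisfies $|\varphi_i(t)|\le e^{-t^2/4}$ for $|t|\le t_0$. For $c_i=Q_{ii}>0$, put $u_i=Qe_i/\sqrt{c_i}$ and $f_i(t)=|\varphi_i(\sqrt{c_i}\,t)|^{1/c_i}$. Then $f_i\le1$, and $f_i(t)\le e^{-t^2/4}$ for $|t|\le t_0$. Hence ${\rm E}f_i(Z)\le e^{-c}$. The Brascamp–Lieb inequality on the range of $Q$ gives
$${\rm E}e^{-|Qr|^2/2}={\rm E}\prod_i\varphi_i((Qg)_i)\le\prod_i({\rm E}f_i(Z))^{c_i}\le e^{-cd}.$$
Now apply Markov's inequality. ∎

**Lemma 6.** *Let $Q$ be a projection of rank $d\ge1$ and $w=Qr/|Qr|$. If $Qr=0$, let $w$ be a fixed unit vector in the range of $Q$. Let $M=QMQ$ be symmetric, $\eta=w^\top Mw$ and $[M]=|\operatorname{tr}M|+\|M\|_F$. Then*
$$\|\eta\|_2\le C[M]/d,\qquad |{\rm E}\eta-\operatorname{tr}M/d|\le C[M]d^{-3/2}.\tag{3}$$
*There are numbers $\epsilon_d\downarrow0$, depending only on the two laws, such that if $\operatorname{tr}M=0$, then*
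$${\rm E}\{\eta-\xi(M)/d\}^2\le d^{-2}\{\epsilon_d\,v(M)+C\|M\|_F^2/d\},\tag{4}$$
$$\Big|{\rm E}\eta+d^{-2}\sum_i\Delta(i)M_{ii}Q_{ii}\Big|\le\epsilon_d\|M\|_F\,d^{-3/2}.\tag{5}$$

*Proof.* Put $U=\xi(Q)/d$ and $T=r^\top Mr$. Then $\|U\|_2\le Cd^{-1/2}$ and $\eta(1+U)=T/d$, so
$$\eta=T/d-\eta U=T/d-TU/d+\eta U^2.\tag{6}$$
On the event $\{1+U\ge c\}$,
$$|\eta|\le C|T|/d,\qquad |\eta U|\le C|T|\min(1,|U|)/d .$$
By Lemma 5(b), the complement has probability at most $Cd^{-3}$. On it, $|\eta|\le\|M\|_F$ and $|U|\le1$. Since $\|T\|_2\le C[M]$, the first bound in (3) follows. The second follows from (6) and $|{\rm E}\eta U|\le\|\eta\|_2\|U\|_2$.

Now let $\operatorname{tr}M=0$, so that $T=\xi(M)$. By Lemma 5(a), $T^2/v(M)$ and $dU^2$ are uniformly integrable. Also $U\to0$ in probability as $d\to\infty$, uniformly in $Q$. Thus, uniformly,
$${\rm E}\,T^2\min(1,|U|)=o(1)\,v(M),\qquad {\rm E}\,|TU|\min(1,|U|)=o(1)\,\|M\|_F\,d^{-1/2}.$$
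With the bounds above, the first relation controls ${\rm E}(\eta U)^2$ and gives (4). The second controls ${\rm E}|\eta|U^2$. Evaluating ${\rm E}TU$ in (6) by (2) then gives (5). ∎

We now add the rows one at a time. Let $\Pi$ be a nonrandom projection of rank $N$ in $\mathbb R^n$, and let $A$ be a nonrandom symmetric matrix with
$$A=\Pi A\Pi,\qquad\operatorname{tr}A=0,\qquad\operatorname{tr}A^2=N.\tag{7}$$
Label the rows of $X$ as $r^{(N)},r^{(N-1)},\dots,r^{(m+1)}$. Set $Q_N=\Pi$ and $Q_{d-1}=Q_d-w_dw_d^\top$, where $w_d$ is formed measurably from $Q_d$ and $r^{(d)}$ as in Lemma 6. Then $Q_d$ is a projection of rank $d$. On the event
$$\Omega=\{Q_dr^{(d)}\ne0\text{ for all }d\}=\{\operatorname{rank}X\Pi=p\},$$
the matrix $H=\Pi-Q_m$ is the projection onto the row space of $X\Pi$.

Write ${\rm E}_d$ for expectation given the rows $r^{(k)}$, $k>d$. Define
$$A_d=Q_dAQ_d-\frac{\operatorname{tr}(AQ_d)}dQ_d,\qquad \eta_d=w_d^\top A_dw_d .$$
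Then $\operatorname{tr}A_d=0$ and $\operatorname{tr}(AQ_{d-1})=\frac{d-1}d\operatorname{tr}(AQ_d)-\eta_d$. Consequently,
$$A_{d-1}=Q_{d-1}A_dQ_{d-1}+\frac{\eta_d}{d-1}Q_{d-1},\qquad 
\frac{\operatorname{tr}(AQ_d)}d=-\sum_{k=d+1}^N\frac{\eta_k}{k-1}.\tag{8}$$
Let $s_d=\operatorname{tr}A_d^2$, $t_d=\operatorname{tr}A_d^4$ and $h_d=(1/d-1/N)^{1/2}$. Let $q_d,a_d\in\mathbb R^n$ be the diagonals of $Q_d$ and $A_d$.

**Lemma 7.** *For $m\le d\le N$:*

*(a) $\|\sqrt{s_d}\|_8+\|q_d\|_8\le Cd/\sqrt N$.*

*(b) $\|s_d-d^2/N\|_2\le Ch_dd^2/N$, and*
$$\|q_d-(d/N)q_N\|_2+\|a_d-(d/N)^2a_N\|_2\le Ch_dd/\sqrt N .$$

*(c) $\|\operatorname{tr}(AQ_d)\|_2\le C\sqrt{d/N}$ and ${\rm E}t_d\le C(d^4/N^2)(t_N/N^2+1/d)$.*

*Proof.* Say that a scalar or vector sequence $u_d$ has type $(\alpha,g_d)$ if $|u_d|\le g_d$ and
$$|{\rm E}_d(u_{d-1}-u_d)+\alpha u_d/d|\le Cg_dd^{-3/2},\qquad {\rm E}_d|u_{d-1}-u_d|^2\le Cg_d^2/d^2 .$$
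We first find the types of our three sequences, writing $w=w_d$.

We have $q_{d,i}-q_{d-1,i}=w_i^2$. By (3) with $M=Q_de_ie_i^\top Q_d$, the sequence $q_{d,i}$ has type $(1,q_{d,i})$. Hence $q_d$ has type $(1,|q_d|)$.

By (8) and $\eta_d^2\le w^\top A_d^2w$,
$$s_d-s_{d-1}=2w^\top A_d^2w-\frac{d-2}{d-1}\eta_d^2\in[0,\;2w^\top A_d^2w].$$
By (3) with $M=A_d^2$ and $M=A_d$, the sequence $s_d$ has type $(2,s_d)$.

Again by (8),
$$a_{d-1,i}-a_{d,i}=-2w_i(A_dw)_i+\eta_dy_i,\qquad y_i=w_i^2+\frac{q_{d-1,i}}{d-1}.$$
Here $w_i(A_dw)_i=w^\top M_iw$, where $M_i$ is the symmetric part of $Q_de_ie_i^\top A_d$. We have $\operatorname{tr}M_i=a_{d,i}$ and $\sum_i[M_i]^2\le4\sum_i|A_de_i|^2=4s_d$. Moreover $|y|\le2$, and ${\rm E}_d|y|^2\le C/d$ by (3) and $|q_d|^2\le d$. Therefore
$${\rm E}_d|\eta_dy|\le C\sqrt{s_d}\,d^{-3/2},\qquad {\rm E}_d|\eta_dy|^2\le Cs_d/d^2 .$$
Together with (3) for the $M_i$, this shows that $a_d$ has type $(2,\sqrt{s_d})$.

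(a) Suppose $0\le u_{d-1}\le u_d$ and $u_d$ has type $(\alpha,u_d)$. Since $(1-x)^8\le1-8x+28x^2$ on $[0,1]$,
$${\rm E}_du_{d-1}^8\le\exp(-8\alpha/d+Cd^{-3/2})\,u_d^8 .$$
Iteration gives $\|u_d\|_8\le C(d/N)^\alpha u_N$. Apply this to $s_d$ and to each $q_{d,i}$, and use $\|q_d\|_8^2\le\sum_i\|q_{d,i}\|_8^2$ and $|q_N|^2\le N$.

(b) For a sequence of type $(\alpha,g_k)$, the increment $u_{k-1}/(k-1)^\alpha-u_k/k^\alpha$ has conditional mean $O(g_kk^{-\alpha-3/2})$ and conditional second moment $O(g_k^2k^{-2\alpha-2})$. Sum the means by the triangle inequality and the centered parts by orthogonality. Since $\sum_{d<k\le N}k^{-3/2}\le2h_d$ and $\sum_{d<k\le N}k^{-2}\le h_d^2$,
$$\|u_d/d^\alpha-u_N/N^\alpha\|_2\le Ch_d\max_{k\ge d}\|g_k\|_2/k^\alpha .$$
Now insert the three types and use (a).

(c) By (3) and (a), $\|{\rm E}_k\eta_k\|_2\le C(Nk)^{-1/2}$ and $\|\eta_k\|_2\le CN^{-1/2}$. The same summation, applied to (8), gives the first bound.

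For the second, let $\nu_j=w^\top A_d^jw$ and $G=Q_{d-1}A_dQ_{d-1}$. Expanding $\operatorname{tr}\{A_d(I-ww^\top)\}^4$ gives
$$\operatorname{tr}G^4=t_d-4\nu_4+4\nu_1\nu_3+2\nu_2^2-4\nu_1^2\nu_2+\nu_1^4 .$$
The last two terms have nonpositive sum, because $\nu_1^2\le\nu_2$. By (8), the convexity of $x^4$, and $|\operatorname{tr}A_{d-1}^3|\le s_d^{3/2}$,
$$t_{d-1}\le\operatorname{tr}G^4+4|\nu_1|s_d^{3/2}/(d-1).$$
By (3), ${\rm E}_d\nu_j^2\le Cs_d^j/d^2$ for $j=1,2,3$, and ${\rm E}_d\nu_4=t_d\{1/d+O(d^{-3/2})\}$. Thus
$${\rm E}_dt_{d-1}\le\exp(-4/d+Cd^{-3/2})\,t_d+Cs_d^2/d^2 .$$
Iterating and using (a), we get ${\rm E}t_d\le C(d/N)^4t_N+C\sum_{k>d}(d/k)^4k^2/N^2$, which is the claim. ∎

Define
$$Y=\frac N{\sqrt{pm}}\operatorname{tr}(AH),\qquad 
\psi=\frac1N\sum_i\Delta(i)A_{ii}\Pi_{ii},\qquad \chi=\frac1N\sum_i\Delta(i)A_{ii}^2,$$
$$b_A=-\psi\sqrt{pm}/N,\qquad \rho_A=2+\chi m/N .$$
By (7), $|\psi|\le C$ and $-2\le\chi\le C$. Hence $\rho_A\ge2p/N$ and $|b_A|\le C\sqrt{\rho_A}$.

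**Lemma 8.** *If $p,m\to\infty$, then ${\rm P}(\Omega)\to1$, and $(Y-b_A)/\sqrt{\rho_A}$ tends in law to $N(0,1)$, with second moment tending to one.*

*Proof.* Lemma 5(b) gives ${\rm P}(\Omega^c)\le\sum_{d>m}e^{-cd/2}\to0$. Below, sums run over $m<d\le N$. Put
$$\omega_d=\frac{N\sqrt{m/p}}{d-1},\qquad \pi_d=\frac{mN}{p\,d(d-1)},\qquad \beta=\frac1p+\frac1m\to0 .$$
Then $\omega_d^2=N\pi_d\,d/(d-1)$. Since $\rho_A\ge2p/N$,
$$\sum\pi_d=1,\qquad \pi_d\le\beta,\qquad 1/m\le\beta\rho_A,\qquad h_d\le h_m\le\sqrt\beta\,\rho_A,\tag{9}$$
$$\sum\frac{\omega_d}{\sqrt{Nd}}\le C\sqrt{N/p}\,\big(1-\sqrt{m/N}\big)\le C\sqrt{\rho_A}.\tag{10}$$
Let $\xi_d=r^{(d)\top}A_dr^{(d)}$, so that ${\rm E}_d\xi_d=0$. By (8), $Y=\sum\omega_d\eta_d=Y_1+Y_2+Y_3$, where
$$Y_1=\sum\omega_d{\rm E}_d\eta_d,\qquad Y_2=\sum\omega_d\xi_d/d,\qquad Y_3=\sum\omega_d(\eta_d-\xi_d/d-{\rm E}_d\eta_d).$$

*The mean part.* Let $J_d=(N/d^2)\sum_i\Delta(i)a_{d,i}q_{d,i}$. By Lemma 7 and the Cauchy–Schwarz inequality, $J_d-\psi d/N$ has $L^1$ norm at most $Ch_m$ and $L^4$ norm at most $C$. Its $L^2$ norm is therefore at most $Ch_m^{1/3}$. By (5),
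$$\|{\rm E}_d\eta_d+\psi d/N^2\|_2\le C(\epsilon_m+h_m^{1/3})(Nd)^{-1/2}.$$
Also $-\sum\omega_d\psi d/N^2=b_A\{1+O(1/m)\}$. By (10), $\|Y_1-b_A\|_2=o(\sqrt{\rho_A})$.

*The variance part.* Let $S_d=Nv(A_d)/d^2$ and $\bar S_d=2+\chi d^2/N^2$. By (2), Lemma 7 and (9),
$${\rm E}|S_d-\bar S_d|\le Ch_m\le C\sqrt\beta\,\rho_A.\tag{11}$$
The conditional variances in $Y_2$ sum to $\mathcal V=\sum\frac d{d-1}\pi_dS_d$. Since $\sum\frac d{d-1}\pi_d\bar S_d=\rho_A+O(1/m)$, we obtain $\mathcal V/\rho_A\to1$ in $L^1$.

Next, $\bar S_d\le K\rho_A$ for a constant $K$. This is clear if $\chi\ge0$. If $\chi<0$, then $\bar S_d\le2+\chi m^2/N^2\le\rho_A+2p/N\le2\rho_A$.

The square of the $d$th increment of $Y_2/\sqrt{\rho_A}$ is at most $2\pi_d(S_d/\rho_A)\,\xi_d^2/v(A_d)$. By (11), the events $\{S_d>2K\rho_A\}$ contribute $O(\sqrt\beta)$ to Lindeberg's sum. Off these events, an increment can exceed $x>0$ in absolute value only if $\xi_d^2/v(A_d)>x^2/(4K\beta)$. Lemma 5(a), applied conditionally, gives Lindeberg's condition. Hence $Y_2/\sqrt{\rho_A}\overset d\to N(0,1)$, and ${\rm E}Y_2^2/\rho_A\to1$.

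*The remainder.* By orthogonality, (4), Lemma 7(a) and (9),
$${\rm E}Y_3^2\le\epsilon_m{\rm E}\mathcal V+C/m=o(\rho_A).\qquad∎$$

Let $V_d$ be an $n\times d$ matrix, measurable in $Q_d$, whose columns form an orthonormal basis of the range of $Q_d$. Put $G_d=\sqrt N\,V_d^\top AV_d$.

**Lemma 9.** *If $m$ is fixed and $\operatorname{tr}A^4=o(N^2)$, then ${\rm P}(\Omega)\to1$, and the ordered eigenvalues of $G_m$ converge in law to those of ${\rm GOE}_m$.*

*Proof.* Let $f$ be a bounded continuous function of the ordered eigenvalues. For a symmetric $d\times d$ matrix $G$ with traceless part $G^\circ$, define
$$F(G)={\rm E}f(O^\top GO),\qquad 
\Theta(G)=\frac{|\operatorname{tr}G|}d+\Big|\frac{\operatorname{tr}(G^\circ)^2}{d^2}-1\Big|+\frac{\operatorname{tr}(G^\circ)^4}{d^4},$$
where $O$ is a uniformly distributed $d\times m$ matrix with orthonormal columns. We claim that
$$d\to\infty\ \text{ and }\ \Theta(G)\to0\quad\text{imply}\quad F(G)\to{\rm E}f({\rm GOE}_m).\tag{12}$$
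We may take $G^\circ=\operatorname{diag}(g_1,\dots,g_d)$ and $O=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ has independent standard normal rows $\gamma_k\in\mathbb R^m$. Then $\Gamma^\top\Gamma/d\to I$ in probability. By Lyapunov's theorem,
$$\Gamma^\top G^\circ\Gamma/d=\sum_k(g_k/d)(\gamma_k\gamma_k^\top-I)\overset d\longrightarrow{\rm GOE}_m .$$
Since $\operatorname{tr}G/d\to0$, this proves (12).

Now fix $d>m$. Lemma 7 gives
$$\limsup_{N\to\infty}{\rm E}\,\Theta(G_d)\le Cd^{-1/2},\tag{13}$$
so $G_d$ is tight. Given the rows with index above $d$, the vectors $y_k=V_d^\top r^{(k)}$, $m<k\le d$, are independent and centered, with covariance $I_d$. Each is a sum of independent vectors, and
$$\sum_i{\rm E}_d|r_i^{(k)}V_d^\top e_i|^4\le C|q_d|^2\to0$$
in probability, by Lemma 7(a). By Lyapunov's theorem, the $y_k$ converge to independent standard normal vectors and are asymptotically independent of $G_d$.

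The limiting vectors are almost surely linearly independent, so $\limsup{\rm P}(\Omega^c)\le\sum_{k>d}e^{-ck/2}$. When the $y_k$ are linearly independent, $G_m$ is orthogonally similar to the compression of $G_d$ to their orthogonal complement. That complement is then a continuous function of the $y_k$, and in the limit it is uniformly distributed. The continuous mapping theorem, applied along subsequences on which $G_d$ converges in law, gives
$${\rm E}f(G_m)-{\rm E}F(G_d)\to0 .$$
Finally let $d\to\infty$ and use (12) and (13). ∎

**Proof of Theorem 1.** The proof has three parts: the reduction to $Y$, sufficiency, and necessity.

*Reduction.* By invariance, take $\Sigma_l=I$ and $\boldsymbol\mu_l=0$. Let $\Pi$ be the projection that centers each sample, or $\Pi=I$ for known means. Let $D$ be the diagonal indicator of the first sample. These matrices commute, and $W_1=X\Pi D\Pi X^\top$, $W_1+W_2=X\Pi X^\top$. So $\Omega$ is the event that $W_1+W_2$ is invertible, and on it $\operatorname{tr}\mathbf B_n=\operatorname{tr}(DH)$.

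Take
$$A=(D-\theta_1I)\Pi/\sqrt{\theta_1\theta_2}.$$
This matrix satisfies (7), and $\operatorname{tr}A^4\le N^2/\min(N_1,N_2)$. Since $\Pi_{ii}=N_l/n_l$ in sample $l$,
$$\psi=\sqrt{\theta_1\theta_2}\,(\delta_1-\delta_2),\qquad \chi=\theta_2\delta_1+\theta_1\delta_2 .$$
Thus $\rho_A=\rho$, and on $\Omega$,
$$Y=\frac{N(\operatorname{tr}\mathbf B_n-p\theta_1)}{\sqrt\kappa},\qquad \mathcal K=\frac{Y-b_A}{\sqrt\rho}.\tag{14}$$

*Sufficiency.* Let $\kappa\to\infty$. By (1), every subsequence has a further subsequence of one of the following kinds.

1. Both $p$ and $m$ tend to infinity. Then Lemma 8 applies.

2. The number $m$ is fixed and $N_1,N_2\to\infty$. By Lemma 9, ${\rm P}(\Omega)\to1$ and $Y=-\sqrt{N/(pm)}\operatorname{tr}G_m\overset d\to N(0,2)$. Also $b_A\to0$ and $\rho\to2$.

3. The number $p$ is fixed and $N_1,N_2\to\infty$. The matrices $E_l=(W_l-N_lI)/\sqrt{N_l}$ are independent and tight, and $\operatorname{tr}E_l\overset d\to N(0,p(2+\Delta_l))$ by the ordinary CLT. In particular, $(W_1+W_2)/N\to I$ in probability. From
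$$\operatorname{tr}\mathbf B_n-p\theta_1=\operatorname{tr}\{(\theta_2W_1-\theta_1W_2)(W_1+W_2)^{-1}\}$$
we get $Y=p^{-1/2}\operatorname{tr}(\sqrt{\theta_2}E_1-\sqrt{\theta_1}E_2)+o_P(1)$. Here $b_A\to0$ and $\rho=2+\theta_2\Delta_1+\theta_1\Delta_2+o(1)$, which is bounded away from zero by (ii).

In each case ${\rm P}(\Omega)\to1$ and $\mathcal K\overset d\to N(0,1)$.

*Necessity.* Suppose $\kappa$ is bounded along a subsequence. By (1), we may assume that $m$ or $p$ is bounded on it. In the first case $\rho\to2$. In the second, (ii) gives $\Delta_1,\Delta_2>-2$. In both, $\rho$ is bounded away from zero.

On $\Omega$, the eigenvalues of $\mathbf B_n$ lie in $[0,1]$, and the ranks of $\mathbf B_n$ and $I-\mathbf B_n$ are at most $N_1$ and $N_2$. Hence
$$-\min(p\theta_1,m\theta_2)\le\operatorname{tr}\mathbf B_n-p\theta_1\le\min(p\theta_2,m\theta_1).$$
The smallest of these four products is at most $4\kappa/N$. So either $Y\le4\sqrt\kappa$ throughout $\Omega$, or $Y\ge-4\sqrt\kappa$ throughout $\Omega$. By (14), along a further subsequence $\mathcal K$ is bounded on one side by a constant. It cannot converge to $N(0,1)$. ∎

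For the next two proofs, note that on $\Omega$ the nonzero eigenvalues of $\mathbf B_n$ are those of $DHD=D\Pi-DQ_mD$. As $\lambda$ runs over the eigenvalues of $\mathbf B_n$ in $(0,1)$, the number $1-\lambda$ therefore runs over the eigenvalues in $(0,1)$ of
$$R=V_m^\top DV_m=\theta_1I+\sqrt{\theta_1\theta_2/N}\;G_m.\tag{15}$$

**Proof of Theorem 2.** Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $\mathbf B_n$ under $\mathcal H_0$. We first show that
$$\sum_k\lambda_k(1-\lambda_k)=\frac\kappa N\{1+o_P(1)\}.\tag{16}$$
If $p$ is fixed, then $W_l/N_l\to I$. Hence $\lambda_k/\theta_1\to1$ and $(1-\lambda_k)/\theta_2\to1$ in probability, which gives (16).

If $p\to\infty$, put $u=\operatorname{tr}R-m\theta_1=-\sqrt\kappa\,Y/N$. By Theorem 1, $u=O_P(\sqrt\kappa/N)$. By (15), the sum in (16) equals
$$\operatorname{tr}R-\operatorname{tr}R^2=\theta_1\theta_2(m-s_m)+(\theta_2-\theta_1)u-u^2/m .$$
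By Lemma 7(b), the first term is $(\kappa/N)\{1+O_P(p^{-1/2})\}$. The other two are $o_P(\kappa/N)$. Passing to subsequences proves (16) in general.

Under ${\rm P}_\tau$, each $\lambda_k$ is replaced by $e^\tau\lambda_k/(1-\lambda_k+e^\tau\lambda_k)$. The trace thus changes by
$$(e^\tau-1)\sum_k\frac{\lambda_k(1-\lambda_k)}{1+(e^\tau-1)\lambda_k}.$$
If $\tau\sqrt{\kappa/\rho}\to\zeta\in\mathbb R$, then $\tau\to0$, and by (16) this change is $\sigma_n\{\zeta+o_P(1)\}$. So $\mathcal K\overset d\to N(\zeta,1)$. The trace is nondecreasing in $\tau$, so $\mathcal K\to\pm\infty$ in probability when $\zeta=\pm\infty$. Every sequence of values of $\tau$ has a subsequence of one of these kinds, which gives the uniformity. ∎

**Proof of Theorem 3.** We have $\sqrt{\theta_1\theta_2/N}=o(\min(\theta_1,\theta_2))$. By Lemma 9, all eigenvalues of $R$ then lie in $(0,1)$ with probability tending to one. The result follows from (15), Lemma 9 and the sign symmetry of ${\rm GOE}_m$. ∎

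**Proof of Theorem 4.** By (14), it suffices to show that $\sqrt{m/N}(\hat\Delta_l-\Delta_l)\to0$ in probability. This is immediate if $m/N\to0$. Passing to subsequences, we may assume that $m/N$ has a positive limit. We must then show that $\hat\rho_l\to\rho_*:=2+\Delta_l\lim m/N$.

If $p$ is fixed, then $NH_i^{(l)}=|\mathbf x_i^{(l)}-\bar{\mathbf x}^{(l)}|^2\{1+o_P(1)\}$ uniformly in $i$. The law of large numbers gives $\hat\rho_l\to{\rm Var}(|\mathbf x_1^{(l)}|^2)/p=\rho_*$.

Now let $p\to\infty$, and put $L_i=\sqrt{N^3/(pm)}\,(H_{ii}-p\Pi_{ii}/N)$. On $\Omega$, $\hat\rho_l$ is the average of $L_i^2$ over sample $l$. For $i\ne k$ in that sample and $\alpha_1^2+\alpha_2^2=1$, let
$$M=\alpha_1e_ie_i^\top+\alpha_2e_ke_k^\top,\qquad M^\circ=\Pi M\Pi-\frac{\operatorname{tr}(M\Pi)}N\Pi .$$
Then $\|M^\circ-M\|_F\to0$ and $\sum_j|M^\circ_{jj}|\le4$. For $A=\sqrt NM^\circ/\|M^\circ\|_F$, we therefore have $b_A\to0$, $\rho_A\to\rho_*$ and $Y=(\alpha_1L_i+\alpha_2L_k)/\|M^\circ\|_F$.

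By Lemma 8 and the Cramér–Wold device, $(L_i,L_k)$ converges to a pair of independent $N(0,\rho_*)$ variables, and ${\rm E}L_i^2\to\rho_*$. This holds along any sequence of pairs, hence uniformly over pairs. For fixed $t$, the average of $\min(L_i^2,t)$ thus has variance tending to zero and mean tending to ${\rm E}\min(\rho_*Z^2,t)$. The average of $(L_i^2-t)_+$ has mean tending to ${\rm E}(\rho_*Z^2-t)_+$. Letting $t\to\infty$ gives $\hat\rho_l\to\rho_*$ in probability. ∎
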